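# Short Proofs for Byzantine-Robust Federated Conformal Prediction via Midpoint and Closest-Pair Arguments

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give short proofs of the three theorems that Lari, Arablouei, and Werner established for PRISM-FCP, a federated conformal prediction scheme based on partial model sharing. Their bounds on quantile and interval-width deviation follow from the probability of a single event, defined by the midpoint of the two quantiles being compared. The argument needs no uniform comparison of distribution functions, no smoothing parameter, and no global Lipschitz assumption. Their exact-filtering guarantee follows from a bin-by-bin estimate and a comparison of scores through the closest benign–Byzantine pair. All three theorems are recovered at full strength, with smaller constants in the bounds.

## I. Introduction

Federated learning [1] fits a model to data that remain with the clients who own them. Conformal prediction [2] turns the fitted model into prediction intervals whose half-width is a quantile of the absolute residuals. Federated conformal prediction (FCP) [3] computes this quantile from summaries that the clients report.

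Byzantine clients can corrupt both stages. Krum [4] defends training by scoring each client through its distances to other clients. Rob-FCP [5] applies scores of this kind to residual histograms during calibration. PRISM-FCP [6] combines histogram filtering with partial model sharing and traces the effect of training error through calibration.

The analysis in [6] contains three theorems. Theorem 2 is the result announced in its abstract and conclusion: sharing $M$ of $D$ coordinates scales the attack energy by $M/D$, and the training error controls the interval width. The work behind the width bound lies in Theorem 1, a quantile-stability inequality. Theorem 3 guarantees that the filter removes exactly the Byzantine clients. We know of no other proofs of these theorems, and the conference version [7] contains none.

The proof of quantile stability in [6] first bounds the quantile gap by the uniform distance between two cumulative distribution functions (CDFs). This step is standard; see [2, Theorem 3.1] and [8, Lemma B.1]. It then smooths an indicator, applies Markov's inequality and a global Lipschitz bound, and optimizes the smoothing width, much as in the Kolmogorov–Wasserstein inequality [9, Proposition 1.2]. A folklore alternative writes the Wasserstein distance as the area between the CDFs [10] and integrates a pointwise lower bound on their difference. That route gives $\sqrt2$ in place of the constant $2$ in (5) below, but requires the area formula and an integration.

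In this paper, we obtain quantile stability by subtracting two probabilities. The underlying principle, that a quantile moves far only if enough mass moves far, is not new. It appears in consistency proofs for conformal intervals [2], [11] and in the worst-case quantile over a Lévy–Prokhorov ball [12]. We observe that one use of it, at the midpoint, replaces the whole argument above.

Our contributions are:

- *Quantile and width bounds via one event:* We prove Theorems 1 and 2 of [6] without their global Lipschitz assumption and with smaller constants (Section III-B).
- *Exact filtering via the closest pair:* We prove Theorem 3 of [6] with half its drift constant (Section III-C). We keep its plan of concentration followed by score comparison. One inclusion per bin replaces the differencing of CDF bounds, and the closest pair replaces the two-sided estimates of cross distances and the accompanying sign check.

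The attack-energy calculation and the uses of the Cauchy–Schwarz, Jensen, and Hoeffding inequalities are as in [6]. No result of [6] is assumed, and our theorems carry the same numbers as their counterparts there.

*Mathematical Notations:* Vectors and matrices are set in bold, $\|\cdot\|$ is the Euclidean norm, and $\operatorname{tr}$ is the trace. The symbol $\mathbb E_{\rm tr}$ averages over training. Other probabilities and expectations involving residuals are conditional on the trained models.

## II. Preliminaries

This section recalls the parts of the setting of [6] that the theorems involve.

### A. System Model

There are $K$ clients and a reference parameter $\mathbf w^\star\in\mathbb R^D$. Of these clients, $B$ are Byzantine and $K_b=K-B$ are benign. Let a benign client $k$ hold a trained predictor $\mathbf w$ with error $\mathbf e=\mathbf w-\mathbf w^\star$. For a calibration draw $(\mathbf x,y)$ at this client, independent of training, write

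$$X=|y-\mathbf w^\intercal\mathbf x|,\qquad Y=|y-\mathbf w^{\star\intercal}\mathbf x|,\qquad L_{x,k}=(\mathbb E\|\mathbf x\|^2)^{1/2}.$$

The triangle and Cauchy–Schwarz inequalities give

$$|X-Y|\le|\mathbf e^\intercal\mathbf x|,\qquad \mathbb E|\mathbf e^\intercal\mathbf x|\le\big(\mathbb E|\mathbf e^\intercal\mathbf x|^2\big)^{1/2}\le L_{x,k}\|\mathbf e\|.\tag{1}$$

Fix $\alpha\in(0,1)$. The quantile $z=\inf\{u:\mathbb P(Z\le u)\ge1-\alpha\}$ of any real random variable $Z$ satisfies

$$\mathbb P(Z<z)\le1-\alpha\le\mathbb P(Z\le z).\tag{2}$$

Let $q$ and $q^\star$ be these quantiles for $X$ and $Y$. The corresponding interval widths are $\omega=2q$ and $\omega^\star=2q^\star$.

### B. Byzantine Attack during Training Phase

At iteration $n$, client $k$ uploads $\mathbf S_{k,n}\mathbf w_{k,n}$, where $\mathbf w_{k,n}$ is its local model and $\mathbf S_{k,n}$ is a diagonal $0$–$1$ matrix of trace $M$. The attack adds $\beta_k\tau_{k,n}\mathbf S_{k,n}\boldsymbol\delta_{k,n}$ to this upload. Here $\beta_k\in\{0,1\}$ marks the Byzantine clients, and $\tau_{k,n}\in\{0,1\}$ marks the iterations at which they attack.

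For a benign client, let $\omega_{k,n}$ and $\omega_k^\star$ be the two widths above when $\mathbf w=\mathbf w_{k,n}$, and set

$$\mathcal D_k(M)=\limsup_{n\to\infty}\mathbb E_{\rm tr}\|\mathbf w_{k,n}-\mathbf w^\star\|^2,\qquad \Phi_k(M)=\limsup_{n\to\infty}\mathbb E_{\rm tr}|\omega_{k,n}-\omega_k^\star|.$$

When the first limit exists, $\mathcal D_k(M)$ is the steady-state mean-square deviation of [6]. Using the upper limit lets us dispense with any convergence theorem for the training recursion.

### C. Filtering during Calibration Phase

Fix thresholds $0=b_0<\dots<b_{H-1}<b_H=\infty$ and bins $J_h=[b_{h-1},b_h)$. Benign client $k$, whose final predictor has error $\mathbf e_k$, computes $N_k$ residuals. It reports the vector $\mathbf v_k$ whose entry $v_{k,h}$ is the fraction of these residuals in $J_h$. Byzantine clients report vectors of their choice.

Put $t=K_b-1$. The maliciousness score $m_i$ is the sum of the $t$ largest distances $\|\mathbf v_i-\mathbf v_{i'}\|$ with $i'\ne i$. The server removes the $B$ clients with the highest scores. Filtering is *exact* if these are the Byzantine clients.

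## III. Theoretical Analysis

We first list the assumptions, then treat quantiles and widths, and finally turn to filtering.

### A. Assumptions and Definitions

Wherever we use one of the following conditions, it is also a hypothesis of the corresponding theorem in [6].

**C1:** $L_{x,k}<\infty$ for each benign client under consideration.

**C2:** The variables $\tau_{k,n}$, $\mathbf S_{k,n}$, and $\boldsymbol\delta_{k,n}$ are independent. Moreover, $\mathbb P(\tau_{k,n}=1)=p_a$ and $\mathbb E[\boldsymbol\delta_{k,n}\boldsymbol\delta_{k,n}^\intercal]=\sigma_B^2\mathbf I_D$.

**C3:** Between $q$ and $q^\star$, the variable $Y$ has a density of at least $f_{\min}>0$.

**C4:** Each benign client's calibration draws are IID. The law of $Y$ is the same at all benign clients. At each of them, $Y$ has a conditional density given $\mathbf x$ that is at most $f_{\max}$.

Under C4, define $\mathbf p^\star$ by $p_h^\star=\mathbb P(Y\in J_h)$. With extrema taken over benign clients, let

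$$N_{\min}=\min_kN_k,\qquad L_{x,\max}=\max_kL_{x,k},\qquad e_{\max}=\max_k\|\mathbf e_k\|.$$

We use Hoeffding's inequality [13]: the average $\bar Z$ of $N$ independent $[0,1]$-valued variables satisfies

$$\mathbb P\big(|\bar Z-\mathbb E\bar Z|>\varepsilon\big)\le2\exp(-2N\varepsilon^2)\quad\text{for all }\varepsilon>0.\tag{3}$$

### B. Training Error, Quantiles, and Widths

*Theorem 1 (Quantile stability):* Assume C3 and put $s=|q-q^\star|/2$. Then

$$\mathbb P(|X-Y|\ge s)\ge f_{\min}s,\tag{4}$$

and consequently

$$|q-q^\star|\le2\sqrt{\mathbb E|X-Y|/f_{\min}}.\tag{5}$$

*Proof:* Let $c=(q+q^\star)/2$. By C3, $Y$ puts mass at least $f_{\min}s$ strictly between $q^\star$ and $c$. If $q\ge q^\star$, then (2) gives

$$\mathbb P(Y\le c,\ X\ge q)\ge\mathbb P(Y\le c)-\mathbb P(X<q)\ge(1-\alpha+f_{\min}s)-(1-\alpha).$$

If $q<q^\star$, it gives

$$\mathbb P(X\le q,\ Y\ge c)\ge\mathbb P(X\le q)-\mathbb P(Y<c)\ge(1-\alpha)-(1-\alpha-f_{\min}s).$$

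On either event $|X-Y|\ge s$, which proves (4). Hence $\mathbb E|X-Y|\ge f_{\min}s^2$, which is (5). ∎

*Theorem 2 (Attenuation and width deviation):* Under C2,

$$\mathbb E\|\beta_k\tau_{k,n}\mathbf S_{k,n}\boldsymbol\delta_{k,n}\|^2=\beta_kp_aM\sigma_B^2.\tag{6}$$

Given that a Byzantine client attacks, its expected perturbation energy is $M\sigma_B^2$, which is $M/D$ times the value under full sharing.

For a benign client $k$, suppose that C1 holds and that C3 holds almost surely for each $\mathbf w_{k,n}$, with a common $f_{\min}$. Then

$$\Phi_k(M)\le4\sqrt{L_{x,k}/f_{\min}}\;\mathcal D_k(M)^{1/4}.\tag{7}$$

*Proof:* Dropping subscripts, independence gives

$$\mathbb E\|\mathbf S\boldsymbol\delta\|^2=\operatorname{tr}\big(\mathbb E[\mathbf S]\,\mathbb E[\boldsymbol\delta\boldsymbol\delta^\intercal]\big)=M\sigma_B^2.$$

Since $\tau$ is independent of $(\mathbf S,\boldsymbol\delta)$, both energy claims follow.

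By (5) and (1), almost surely,

$$|\omega_{k,n}-\omega_k^\star|\le4\sqrt{L_{x,k}/f_{\min}}\;\big(\|\mathbf w_{k,n}-\mathbf w^\star\|^2\big)^{1/4}.$$

Average over training, apply Jensen's inequality to $u\mapsto u^{1/4}$, and take upper limits. ∎

*Remark 1 (Recovering the original bounds):* In [6], the CDF of $Y$ is also assumed to be $L$-Lipschitz, and the conclusions are

$$|q-q^\star|\le\frac{2\sqrt{2L}}{f_{\min}}\sqrt{\mathbb E|X-Y|},\qquad \Phi_k(M)\le\frac{4\sqrt{2L}}{f_{\min}}L_{x,k}^{1/2}\mathcal D_k(M)^{1/4}.$$

If $f_{\min}>L$, then C3 forces $q=q^\star$, and both left-hand sides vanish. Otherwise $f_{\min}^{-1/2}\le\sqrt L/f_{\min}$, so (5) and (7) imply these bounds with a factor of at least $\sqrt2$ to spare. As in [6], nothing is asserted about how $\mathcal D_k(M)$ varies with $M$.

*Remark 2 (A better exponent from the same event):* Inequalities (4) and (1) also give $f_{\min}s^3\le\mathbb E|X-Y|^2\le L_{x,k}^2\|\mathbf e\|^2$. Since $|\omega-\omega^\star|=4s$, Jensen's inequality for the cube root yields

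$$\Phi_k(M)\le4\big(L_{x,k}^2\,\mathcal D_k(M)/f_{\min}\big)^{1/3}$$

under the hypotheses of (7). This is the stronger bound when the training error is small. For independent, symmetric noise with a smooth density, a faster rate is known [2, Theorem 3.1].

### C. Training Error and Exact Filtering

Fix $\delta\in(0,1)$ and put

$$\varepsilon=\sqrt{\frac{\log(2HK_b/\delta)}{2N_{\min}}},\qquad \eta=f_{\max}L_{x,\max}e_{\max}.$$

*Lemma 1 (Benign histograms):* Under C1 and C4, with probability at least $1-\delta$, every benign client satisfies $\|\mathbf v_k-\mathbf p^\star\|\le\sqrt H(\varepsilon+2\eta)$.

*Proof:* Fix a benign client $k$ and a bin $J_h$. Condition on $\mathbf x$ and put $u=|\mathbf e_k^\intercal\mathbf x|$. By (1),

$$\{b_{h-1}+u\le Y<b_h-u\}\subseteq\{X\in J_h\}\subseteq\{b_{h-1}-u\le Y<b_h+u\}.$$

Each of the two intervals for $Y$ differs from $J_h$ by a set of length at most $2u$, and hence of conditional probability at most $2f_{\max}u$. Averaging over $\mathbf x$ and using (1) gives $|\mathbb Ev_{k,h}-p_h^\star|\le2\eta$.

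By (3), $|v_{k,h}-p_h^\star|$ therefore exceeds $\varepsilon+2\eta$ with probability at most $\delta/(HK_b)$. A union bound over the $HK_b$ pairs $(k,h)$ finishes the proof. ∎

*Theorem 3 (Exact filtering):* Assume C1, C4, and $B<t$. Take any $r_b\ge\sqrt H(\varepsilon+2\eta)$. Suppose that, with probability at least $1-\delta_a$, all Byzantine reports lie within distance $r_a$ of a fixed vector $\mathbf a\in\mathbb R^H$. Put

$$\Delta=\|\mathbf a-\mathbf p^\star\|,\qquad\gamma=\Delta-r_a-r_b,\qquad\Gamma=\Delta+r_a+r_b.$$

If

$$t\gamma>B\Gamma+2(t-B)r_b,\tag{8}$$

then filtering is exact with probability at least $1-\delta-\delta_a$.

*Proof:* We may assume $B\ge1$. By Lemma 1, with probability at least $1-\delta-\delta_a$, the benign reports lie within $r_b$ of $\mathbf p^\star$ and the Byzantine reports lie within $r_a$ of $\mathbf a$. On this event, let $g$ be the distance between a closest benign–Byzantine pair of reports, so that $g\ge\gamma$.

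A Byzantine client $j$ is at distance at least $g$ from all $t+1$ benign clients, so $m_j\ge tg$.

A benign client $k$ is within $2r_b$ of every benign client. Reaching a Byzantine client by way of the closest pair adds at most $g+2r_a$, and at most $B$ terms of $m_k$ incur this addition. Thus $m_k\le2tr_b+B(g+2r_a)$.

Subtracting, and using $t>B$, $g\ge\gamma$, and $\Gamma=\gamma+2r_a+2r_b$, we get

$$m_j-m_k\ge(t-B)\gamma-2tr_b-2Br_a=t\gamma-B\Gamma-2(t-B)r_b>0.$$

Every Byzantine score therefore exceeds every benign score. ∎

*Remark 3 (Recovering the original guarantee):* Theorem 3 of [6] is the special case

$$r_b=\sqrt{\frac H2}\sqrt{\frac{\log(2HK_b/\delta)}{N_{\min}}}+4\sqrt H f_{\max}L_{x,\max}e_{\max}=\sqrt H(\varepsilon+4\eta),$$

for which (8) is exactly its separation condition. Our proof uses no independence between clients, so the Byzantine reports may depend on the benign ones.

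## IV. Conclusion and Future Work

We proved the three PRISM-FCP theorems from elementary inequalities. One event at the midpoint of two quantiles gives the quantile and width bounds and shows that the global Lipschitz assumption is unnecessary. One inclusion per bin and the closest benign–Byzantine pair give exact filtering with a smaller benign radius. Like the original results, the width bounds concern population quantiles and take the training error as an input. Determining when partial sharing reduces that error is a separate question about the training dynamics.

## References

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[2] J. Lei, M. G'Sell, A. Rinaldo, R. J. Tibshirani, and L. Wasserman, "Distribution-free predictive inference for regression," *J. Amer. Statist. Assoc.*, vol. 113, 2018. Theorem numbering follows arXiv:1604.04173.

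[3] C. Lu, Y. Yu, S. P. Karimireddy, M. I. Jordan, and R. Raskar, "Federated conformal predictors for distributed uncertainty quantification," in *Proc. ICML*, 2023.

[4] P. Blanchard, E. M. El Mhamdi, R. Guerraoui, and J. Stainer, "Machine learning with adversaries: Byzantine tolerant gradient descent," in *Proc. NeurIPS*, 2017.

[5] M. Kang, Z. Lin, J. Sun, C. Xiao, and B. Li, "Certifiably Byzantine-robust federated conformal prediction," in *Proc. ICML*, 2024, arXiv:2406.01960.

[6] E. Lari, R. Arablouei, and S. Werner, "Communication-efficient Byzantine-robust federated conformal prediction via partial sharing," arXiv:2602.18396, 2026, revised version.

[7] E. Lari, R. Arablouei, and S. Werner, "Partial model sharing improves Byzantine resilience in federated conformal prediction," in *Proc. EUSIPCO*, 2026, arXiv:2605.11684.

[8] Y. Min, L. Peng, and C. Zou, "Stable localized conformal prediction via transduction," arXiv:2605.01452, 2026.

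[9] N. Ross, "Fundamentals of Stein's method," *Probab. Surveys*, vol. 8, pp. 210–293, 2011.

[10] S. Bobkov and M. Ledoux, "One-dimensional empirical measures, order statistics, and Kantorovich transport distances," *Mem. Amer. Math. Soc.*, vol. 261, no. 1259, 2019.

[11] M. Sesia and E. J. Candès, "A comparison of some conformal quantile regression methods," *Stat*, vol. 9, no. 1, 2020.

[12] L. Aolaritei, Z. O. Wang, J. Zhu, M. I. Jordan, and Y. Marzouk, "Conformal prediction under Lévy–Prokhorov distribution shifts: Robustness to local and global perturbations," arXiv:2502.14105, 2025.

[13] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.
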